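# Learning Bayesian Networks: The Elimination of Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what becomes of the BDe metric when the cases in a database are not assumed to be exchangeable. We retain parameter independence, parameter modularity, and likelihood equivalence, and let each conditional distribution in a network change in an arbitrary way. First, we find all the resulting metrics. They are BDe metrics with weighted counts, in which the weights depend on neither the variable nor the data. The linear form behind this result is stable, with an error bound independent of the size of the database. Second, we show that exchangeability is essentially a consequence of the other assumptions. If a distribution changes only when it is used, the metric is BDe. If the distributions drift with time, the database splits into fixed, independent blocks, each scored by BDe. Finally, we show that any other drift defeats likelihood equivalence. One drifting distribution determines the parents of its variable, without any faithfulness assumption. Under stationary drift that forgets its remote past, the Bayes factor against a wrong parent set grows exponentially.

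**Keywords:** Bayesian networks, learning, exchangeability, likelihood equivalence, Dirichlet, forgetting

## 1 Introduction

A Bayesian scoring metric ranks network structures by how well they predict a database. The standard metric for discrete domains is the BDe metric of Heckerman, Geiger, and Chickering (1995), herein referred to as HGC. Its derivation begins with an exchangeable sequence of cases, governed by fixed but unknown parameters. HGC add parameter independence, parameter modularity, and likelihood equivalence, and show that a Dirichlet prior need not be assumed, because it follows.

In discussing their experiments, HGC point out that simulated databases satisfy exchangeability by construction, and they leave time-varying databases unexamined. A user with such a database would want to keep the other assumptions and let the parameters move. One might expect a large family of metrics to result, with one member for each way of moving. In this paper, we ask which metrics are actually available.

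The answer is that exchangeability, like the Dirichlet assumption, is nearly redundant. Call the distribution of a variable given one instance of its parents a *row*. Let the rows follow independent stochastic processes. We require no stationarity, Markov property, continuity, or densities, and we observe only one case at each time. If likelihood equivalence holds, and each case carries some information about the next, then the metric is exactly BDe (Corollary 6). In particular, the oldest case counts as much as the newest.

There is also a constructive side. If we allow forecasting rules that need not come from such a prior, then a user can forget old data and keep likelihood equivalence. We determine all the ways of doing so (Theorem 2). Each applies a single schedule of weights to every row in the domain.

In Sections 2 and 3, we give background and state our assumptions. In Section 4, we derive the weighted metric. In Section 5, we eliminate exchangeability. In Section 6, we show what data reveal about structure when rows drift in any other way.

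## 2 Background

We consider a domain $U=\{x_1,\dots,x_n\}$ with $n\ge2$. Each variable has finitely many states, and at least two. A *case* is an instance of $U$, and a *database* $D=(C_1,\dots,C_m)$ is an ordered list of cases. We write $\Pi_i$ for the parents of $x_i$ in a structure $B$, and $N_{ijk}$ for the number of cases with $\Pi_i=j$ and $x_i=k$. We leave priors on structures aside and call $p(D|B)$ the metric.

A structure is *complete* if no arc is missing. Two structures are *equivalent* if they encode the same conditional independencies. An arc $x\to y$ is *covered* if the parents of $y$ are $x$ and the parents of $x$. Any two equivalent structures are joined by a sequence of covered arc reversals [HGC, Theorem 1].

Let $T$ be a finite set of indices, $p$ a positive distribution on a finite set, and $\omega$ a real number with $p(c)+(|T|-1)\omega>0$ for every state $c$. Put $[z]_N=z(z+\omega)\cdots(z+(N-1)\omega)$. The *urn law* with parameters $(p,\omega)$ gives a sequence indexed by $T$, with counts $N_c$, the probability

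$$\frac{\prod_c\,[p(c)]_{N_c}}{[1]_{|T|}}. \tag{1}$$

Equivalently, after $h$ observations with counts $N_c$, the next is $c$ with probability $(p(c)+\omega N_c)/(1+h\omega)$. When $\omega=1/N'>0$, this law is that of a multinomial sample under a Dirichlet prior with mean $p$ and equivalent sample size $N'$. The value $\omega=0$ gives independent observations. Negative values correspond to sampling without replacement.

A *block urn law* is obtained by partitioning $T$ and placing independent urn laws on the blocks. Every positive product law is a block urn law, with blocks of size one.

We use two consequences of these formulas. Merging states preserves an urn law and its $\omega$. Also, if the states are pairs $(x,y)$, then the law of the $y$ values given the $x$ values is a product over the states of $x$. Its factors are urn laws with parameters $(p(\cdot|x),\,\omega/p(x))$.

In this notation, the BDe metric is

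$$\mathrm{BDe}_{p,\omega}(D|B)=\prod_i\prod_j\frac{\prod_k\,[p(x_i=k,\Pi_i=j)]_{N_{ijk}}}{[p(\Pi_i=j)]_{N_{ij}}},\qquad N_{ij}=\sum_kN_{ijk}. \tag{2}$$

In HGC, $p$ is the distribution of the user's prior network and $\omega=1/N'$.

Finally, we need the following result on set functions.

**Theorem (Kalton and Roberts, 1983)** *Let $g$ be a real function on the subsets of a finite set, with $g(\emptyset)=0$. Suppose that $|g(A\cup A')-g(A)-g(A')|\le\delta$ whenever $A$ and $A'$ are disjoint. Then there are numbers $w_l$ such that $|g(A)-\sum_{l\in A}w_l|\le45\delta$ for every $A$.*

## 3 Metrics for Changing Domains

### 3.1 Previous Work

The elimination of the Dirichlet assumption rests on a characterization by Geiger and Heckerman (1997). Bobecka and Wesołowski (2009) removed its density assumptions, and Massam and Wesołowski (2016) extended it to restricted families of structures. Each of these results concerns one random table shared by all cases. Our results do not assume that such a table exists.

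Three other results are close in spirit. Johnson's sufficientness argument derives linear forecasts from the postulate that the forecast of a state depends only on its own count and the sample size [Zabell, 1982]. The second half of our proof of Theorem 1 is a version of that argument with time stamps. Blei and Frazier (2011) show that distance-dependent Chinese restaurant processes are consistent under deletion of observations only in essentially the classical cases. That rigidity resembles Theorem 4, but it is proved within a given family of weighted urns. Bobecka and Wesołowski (2004) find a similar division into independent blocks in a multivariate version of Lukacs' theorem.

Forgetting has long been used in adaptive networks, for example in the fading of Olesen et al. (1992). Change has also been used to find causal directions. Tian and Pearl (2001) study changes in one mechanism at a time. Huang et al. (2020) study independent changes, assuming that the changes become dependent when an arc is reversed. Guo et al. (2023) identify structure from exchangeable cases under a faithfulness assumption. In Section 6, we show that row independence makes such assumptions unnecessary outside an explicit class of exceptions.

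### 3.2 Assumptions

The first assumption replaces HGC's multinomial-sample assumption. It also covers their assumptions of complete data and structure possibility.

**Assumption 1 (Positivity)** *For each structure $B$, the numbers $p(D|B)$ are positive, and are the probabilities of the initial segments of an infinite random sequence of cases.*

Formally, a *row* consists of a variable $x_i$, a parent set $\Pi$, and an instance $j$ of $\Pi$. Its *record* in $D$ lists the indices of the cases with $\Pi=j$, together with the values of $x_i$ in those cases.

In HGC, parameter independence implies that each row learns from its own record alone. Parameter modularity implies that it learns in the same way in every structure. We keep only these consequences.

**Assumption 2 (Row Independence and Modularity)** *Each row has a forecast $f_{i\Pi j}$, which is a distribution on the states of $x_i$ depending only on $m$ and the record of the row. For every $B$,*

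$$p(C_{m+1}|D,B)=\prod_i f_{i\Pi_ij_i}(k_i), \tag{3}$$

*where $j_i$ and $k_i$ are the values of $\Pi_i$ and $x_i$ in $C_{m+1}$.*

**Assumption 3 (Likelihood Equivalence)** *If $B$ and $B'$ are equivalent, then $p(D|B)=p(D|B')$ for all $D$.*

Two special forms of Assumption 2 are natural. We say that rows *change only with use* if each forecast depends on the sequence of values in its record, but not on their indices or on $m$. An example is a row that discounts its old counts whenever it receives a new observation.

We say that rows *drift* if each row has a random sequence $\theta(1),\theta(2),\dots$ of positive probability vectors, with an arbitrary joint law. The sequences of the rows in a structure are independent. Given these sequences, the cases are independent, and case $l$ is generated from the vectors at time $l$.

The *outcome law* of a drifting row assigns to values $k_l$, $l\in S$, the probability $b(k_S)=E\prod_{l\in S}\theta_{k_l}(l)$. For every finite set $T$ of indices, independence gives

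$$p(C_T|B)=\prod_i\prod_j b_{ij}(x_{i,T_{ij}}). \tag{4}$$

Here $T_{ij}$ is the set of indices in $T$ at which $\Pi_i=j$, and $x_{i,S}$ denotes the values of $x_i$ at the indices in $S$. A law applied to part of a sequence always denotes its marginal.

If a row has the same outcome law in every structure containing it, then Equation 4 implies Assumptions 1 and 2. The setting of HGC is that of constant sequences.

## 4 The Weighted BDe Metric

### 4.1 Two Variables

Let $U=\{x,y\}$, fix $m$, and let $q(\cdot|D)$ be a distribution for the next case. Under the structure $x\to y$, Equation 3 has the following property.

**(F)** The value $q(x,y|D)$ is unchanged if we alter $y_l$ in cases with $x_l\ne x$.

Under $y\to x$, it has the mirror property.

**(R)** The value $q(x,y|D)$ is unchanged if we alter $x_l$ in cases with $y_l\ne y$.

**Theorem 1** *Suppose that the pair $(x,y)$ has $r$ states, that $q$ satisfies (F), and that $q'$ satisfies (R). If $|q(c|D)-q'(c|D)|\le\varepsilon$ for all states $c$ and all databases of size $m$, then there are numbers $a(c)$ and $w_1,\dots,w_m$ such that, for all $c$ and $D$,*

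$$\Big|\,q(c|D)-a(c)-\sum_{l:\,C_l=c}w_l\,\Big|\le365\,r\varepsilon. \tag{5}$$

**Proof:** Fix $c=(x,y)$, choose $x^*\ne x$ and $y^*\ne y$, and put $T_c=\{l:C_l=c\}$. We modify $D$ in three steps.

1. Set $y_l=y^*$ wherever $x_l\ne x$. This step preserves $q(c|\cdot)$. Every case outside $T_c$ now has $y_l\ne y$.
2. Set $x_l=x^*$ outside $T_c$. This step preserves $q'(c|\cdot)$.
3. Set $y_l=y^*$ outside $T_c$. This step preserves $q(c|\cdot)$.

The final database depends only on $T_c$. Let $f_c(T_c)$ be its value of $q(c|\cdot)$. Then $|q(c|D)-f_c(T_c)|\le2\varepsilon$.

Put $a(c)=f_c(\emptyset)$, $g_c=f_c-a(c)$, and $\eta=2r\varepsilon$. Because $q$ sums to one, every assignment of the indices to states satisfies

$$\Big|\sum_cg_c(T_c)-\Big(1-\sum_ca(c)\Big)\Big|\le\eta.$$

Let $c,d,e$ be distinct states, and let $A,A'$ be disjoint sets of indices. Compare the assignment that gives $A\cup A'$ to $c$ with the one that gives $A$ to $c$ and $A'$ to $d$. In both, give the remaining indices to $e$. We obtain

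$$|g_c(A\cup A')-g_c(A)-g_d(A')|\le2\eta.$$

Taking $A=\emptyset$ shows that $g_c$ and $g_d$ differ by at most $2\eta$. Hence $g_c$ is additive to within $4\eta$.

By the Kalton–Roberts theorem, one chosen $g_c$ is within $180\eta$ of an additive function $A\mapsto\sum_{l\in A}w_l$. Every $g_d$ is then within $182\eta$ of the same function. The total error is at most $364r\varepsilon+2\varepsilon$. □

The bound does not involve $m$, so small discrepancies do not accumulate as the database grows. When $\varepsilon=0$, the functions $g_c$ are equal and additive, and the Kalton–Roberts theorem is not needed.

### 4.2 The General Case

**Theorem 2 (Weighted BDe Metric)** *Assumptions 1 through 3 hold if and only if, for each $m\ge0$, there are a function $a_m$ on the instances of $U$ and numbers $w_{1m},\dots,w_{mm}$ with the following properties. First,*

$$q(u|D)=a_m(u)+\sum_{l:\,C_l=u}w_{lm} \tag{6}$$

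*is a positive distribution for every database $D$ of size $m$. Second, for every structure $B$,*

$$p(C_{m+1}|D,B)=\prod_i\frac{q(x_i=k_i,\Pi_i=j_i\,|\,D)}{q(\Pi_i=j_i\,|\,D)}. \tag{7}$$

**Proof:** Suppose that the assumptions hold. All complete structures then have the same forecast $q(\cdot|D)$ for the next case. As HGC do, we cluster $X=(x_1,\dots,x_{n-1})$ into one variable and put $y=x_n$.

Consider Equation 3 for the complete structure with ordering $(x_1,\dots,x_n)$. Past values of $y$ enter only the last factor, and only through cases that agree with the new case on $X$. Thus (F) holds.

For the ordering $(x_n,x_1,\dots,x_{n-1})$, the first factor involves no values of $X$. Every other factor involves only cases that agree with the new case on $y$. Thus (R) holds, and Theorem 1 with $\varepsilon=0$ gives Equation 6.

Given a row, choose a complete structure whose ordering begins with $\Pi$ followed by $x_i$. Summing Equation 3 over the later variables shows that the forecast of the row is $q(x_i|\Pi=j,D)$. Equation 7 follows.

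Conversely, each factor in Equation 7 depends only on $m$ and the record of its row, so Assumptions 1 and 2 hold. Let $x\to y$ be a covered arc, and let $R$ be the parents of $x$. The factors for $x$ and $y$ multiply to $q(x,y,R|D)/q(R|D)$ both before and after the arc is reversed. Assumption 3 follows. □

For example, given a prior network $p$, an equivalent sample size $N'$, and a discount $0<\rho<1$, we may take

$$q(u|D)\ \propto\ N'p(u)+\sum_{l:\,C_l=u}\rho^{\,m-l}. \tag{8}$$

The resulting metric is likelihood equivalent and decomposes by node, so the search methods of HGC apply to it.

The theorem also says what cannot be done. A user cannot forget faster in one part of the domain than in another, and cannot let the data choose the weights.

## 5 Elimination of the Multinomial-Sample Assumption

In this section, we show that each of the two special forms of Assumption 2 leaves almost no freedom in the weights.

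### 5.1 Rows That Change with Use

**Theorem 3** *If Assumptions 1 through 3 hold and rows change only with use, then the metric is $\mathrm{BDe}_{p,\omega}$ for some $p$ and some $\omega\ge0$.*

**Proof:** Consider a row of $x_i$ with $\Pi=U\setminus\{x_i\}$ and parent instance $j$. If no case in $D$ has $\Pi=j$, then by Theorem 2 the forecast is proportional to $a_m(\cdot,j)$. This forecast cannot depend on $m$. Hence the ratio $a_m/a_0$ is unchanged when any one variable is altered. It follows that $a_m=c_mp$, where $p=a_0$ and $c_m>0$.

Now let case $l$ be the only case with $\Pi=j$, and let its value of $x_i$ be a fixed $k'\ne k$. The forecast of $k$ is

$$\frac{p(k,j)}{p(j)+w_{lm}/c_m}.$$

This number can depend on neither $l$ nor $m$. Thus $w_{lm}/c_m$ is a constant $\omega$, and $q(u|D)=(p(u)+\omega N_u)/(1+m\omega)$. Positivity for every $m$ requires $\omega\ge0$. Multiplying Equation 7 over the cases gives Equation 2. □

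### 5.2 Rows That Drift

We again begin with two variables. Let $P$ be a positive law for cases $C_t=(x_t,y_t)$, where $t$ ranges over a finite set $T$. We call $P$ *reversible* if there are laws $b_x$ and $b'_y$ such that

$$P(y_T|x_T)=\prod_xb_x(y_{\{t:\,x_t=x\}}),\qquad P(x_T|y_T)=\prod_yb'_y(x_{\{t:\,y_t=y\}}). \tag{9}$$

That is, $P$ has the form of Equation 4 for both $x\to y$ and $y\to x$.

**Theorem 4** *A positive law is reversible if and only if it is a block urn law.*

**Proof:** Block urn laws are reversible by the properties noted in Section 2.

For the converse, observe that Equation 9 is preserved when we delete a case, with each law replaced by its marginal. It is also preserved when we condition on $C_t=(x,y)$, with $b_x$ and $b'_y$ conditioned on the observed values. Let $p_t$ denote the law of $C_t$.

*Two cases.* For $s\ne t$, the law of $C_t$ given $C_s$ satisfies (F) and (R). By Theorem 1,

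$$P(C_t=d\,|\,C_s=c)=a(d)+\lambda\,1_{c=d}.$$

The same holds with $s$ and $t$ exchanged, for some $a'$ and $\lambda'$. For $c\ne d$, we therefore have $a(d)/p_t(d)=a'(c)/p_s(c)$. Because there are at least four states, all these ratios are equal. Summing shows that their common value is $1-\lambda=1-\lambda'$.

Thus there are symmetric coefficients $\lambda_{st}$ with

$$P(C_t=d\,|\,C_s=c)=(1-\lambda_{st})\,p_t(d)+\lambda_{st}1_{c=d}. \tag{10}$$

Averaging over $c$ gives

$$\lambda_{st}\,(p_s-p_t)=0. \tag{11}$$

Some state has $p_t(d)\le1/4$. Positivity in Equation 10 therefore gives $-1/3<\lambda_{st}<1$.

*Three cases.* Let $\lambda_{st}^e$ be the coefficient of $s$ and $t$ given $C_u=e$, and let $\lambda_{tu}^c$ be that of $t$ and $u$ given $C_s=c$. For distinct states $c,d,e$, conditioning first on $C_u$ or first on $C_s$ gives

$$\frac{P(C_s=c,C_t=d,C_u=e)}{p_s(c)\,p_t(d)\,p_u(e)}=(1-\lambda_{su})(1-\lambda_{tu})(1-\lambda^e_{st})=(1-\lambda_{su})(1-\lambda_{st})(1-\lambda^c_{tu}).$$

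Any two values of $e$ can be paired with a common $c$. Hence $\lambda^e_{st}$ does not depend on $e$, and we denote it by $\lambda_{st|u}$.

For $c\ne d$, Equations 10 and 11 give

$$\sum_ep_u(e)\,P(C_s=c|C_u=e)\,P(C_t=d|C_u=e)=(1-\lambda_{su}\lambda_{tu})\,p_s(c)\,p_t(d).$$

Multiplying by $1-\lambda_{st|u}$ must yield $P(C_s=c,C_t=d)=(1-\lambda_{st})p_s(c)p_t(d)$. Therefore

$$\lambda_{st|u}=\frac{\lambda_{st}-\lambda_{su}\lambda_{tu}}{1-\lambda_{su}\lambda_{tu}}. \tag{12}$$

*Blocks.* We claim that $\lambda_{st}\ne0$ implies $\lambda_{su}=\lambda_{tu}$ for every third index $u$. Suppose not. By Equation 11, $p_s=p_t$. By Equation 10, the laws of $C_s$ and $C_t$ given $C_u$ are then different.

Equation 11, applied to the conditional law, now forces $\lambda_{st|u}=0$. Thus $\lambda_{st}=\lambda_{su}\lambda_{tu}$, so that

$$0<|\lambda_{st}|<\min(|\lambda_{su}|,|\lambda_{tu}|).$$

In particular, $\lambda_{su}\ne0$ and $\lambda_{st}\ne\lambda_{ut}$. We may therefore repeat the argument with $t$ and $u$ exchanged. It gives $|\lambda_{su}|<|\lambda_{st}|$, a contradiction.

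By the claim, the relation "$s=t$ or $\lambda_{st}\ne0$" is an equivalence relation. Within each of its blocks, the marginals have a common value $p$ and the coefficients have a common value $\lambda$.

*The joint law.* Observe one case, with value $c$, in a block with parameters $p$ and $\lambda$. By Equations 10 and 12, the rest of that block now has marginal $(1-\lambda)p+\lambda1_c$ and coefficient $\lambda/(1+\lambda)$. All other marginals and coefficients are unchanged.

The conditional law is again reversible, so we may iterate. Put $\omega=\lambda/(1-\lambda)$. After $h$ observations in the block, its coefficient is $\omega/(1+(h+1)\omega)$ and its marginal is $(p(c)+\omega N_c)/(1+h\omega)$, whatever has been observed in other blocks. These are the forecasts of a block urn law. □

**Theorem 5** *Suppose that rows drift, and that each row has the same outcome law in every structure containing it. Then likelihood equivalence holds if and only if there is a partition of $\{1,2,\dots\}$ into blocks $\beta$, with parameters $(p_\beta,\omega_\beta)$, such that*

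$$p(D|B)=\prod_\beta\mathrm{BDe}_{p_\beta,\omega_\beta}(D_\beta|B) \tag{13}$$

*for all $D$ and $B$, where $D_\beta$ consists of the cases with indices in $\beta$. The blocks may be chosen so that two cases share a block exactly when they are dependent under a complete structure. Every infinite block then has $\omega_\beta>0$.*

**Proof:** Assume likelihood equivalence, and let $P$ be the law of the first $m$ cases under the complete structures. Cluster the variables as in Theorem 2.

The ordering $(x_1,\dots,x_n)$ gives the first part of Equation 9. The ordering $(x_n,x_1,\dots,x_{n-1})$ gives the second part, where $b'_y$ is the law of $X$ generated by the rows with $x_n=y$. By Theorem 4, $P$ is a block urn law. Its blocks and parameters are determined by pairs of cases, and so are consistent as $m$ grows.

In any structure, the factor of Equation 4 for $x_i$ is the same as in a complete structure whose ordering begins with $\Pi_i,x_i$. There, it is the ratio of the marginals of $P$ on $\Pi_i\cup\{x_i\}$ and on $\Pi_i$. Equation 1 now gives Equation 13.

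A block with more than one element has $\omega_\beta\ne0$, and positivity excludes $\omega_\beta<0$ on an infinite block. The converse holds because each factor in Equation 13 is invariant under covered reversals. □

Every metric of the form in Equation 13 does arise from drift. When $\omega_\beta>0$, we draw fresh Dirichlet parameters for the block. When $\omega_\beta=0$, we use constants. When $\omega_\beta<0$, the block is finite, and any positive law on a finite product is a mixture of positive product laws close to the point masses.

**Corollary 6** *Suppose that the conditions of Theorem 5 and likelihood equivalence hold. If $C_l$ and $C_{l+1}$ are dependent under a complete structure for every $l$, then the cases are exchangeable under every structure. The metric is BDe, with one prior network and one finite, positive equivalent sample size.*

**Proof:** Consecutive indices share a block, so there is a single infinite block. □

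Constant parameters with densities make every pair of cases dependent. The corollary therefore contains HGC's elimination of the Dirichlet assumption (their Theorem 9).

Note also that, under Equation 13, the nonzero weights in Equation 6 are equal for each $m$. Thus the discounted metric of Equation 8 is not the marginal likelihood of any prior with independently drifting rows.

### 5.3 A Simple Example

The proof of Theorem 4 examines three cases at a time. The following example shows that two are not enough.

Let $x$ and $y$ take the values $\pm1$. Give each row its own sequence of independent fair signs $\xi_l$, and let its outcome at time $l$ have mean $\sigma(\xi_l+\xi_{l-1})$. Take $\sigma^2=1/9$ for the root and $\sigma^2=1/5$ for each row of the child. Three consecutive outcomes of a row have probability

$$\tfrac18\big(1+\sigma^2(k_1k_2+k_2k_3)\big).$$

Two nonadjacent cases are independent and uniform. For two adjacent cases, a given pair of distinct states has probability $\frac1{16}\cdot\frac89$ if the root differs, and $\frac1{16}\cdot\frac{10}9\cdot\frac45$ if it does not. These numbers are equal. Thus, under either direction of the arc, adjacent cases follow the BDe metric with uniform $p$ and $N'=8$. No pair of cases discriminates between the structures.

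Now take $D=((1,1),(1,-1),(1,1))$. We find

$$p(D|x\to y)=\frac1{64}\cdot\frac{11}9\cdot\frac35=\frac{11}{960},\qquad p(D|y\to x)=\frac1{64}\cdot\frac79=\frac7{576}.$$

The law under $x\to y$ is not a block urn law, because cases 1 and 3 are independent although each depends on case 2. By Theorem 4, no other choice of drift for $y\to x$ can restore likelihood equivalence.

### 5.4 Limitations

Independence among the rows of a single variable is needed. Let $x$ be a fair bit, and let $y$ equal $x$ with a probability that follows an arbitrary process. The parameters of the two variables are independent in both directions, and likelihood equivalence holds, but the cases need not be exchangeable.

The partition in Theorem 5 must also be fixed in advance. Averaging Equation 13 over unknown change points preserves likelihood equivalence, but in general makes the rows dependent.

Finally, we have proved stability only for the linear form in Theorem 1, and not for the block structure in Theorem 4.

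## 6 Causal Networks Under Drift

A user who believes in gradual, independent drift must give up likelihood equivalence. In this section, we show what is gained in return. We now allow each structure its own unrelated outcome laws, and the structures need not be equivalent. The following theorem is proved in the Appendix.

**Theorem 7** *Suppose that a positive law for the cases in a finite set $T$ has the form of Equation 4 for both $B$ and $B'$. If some row of $x$ in $B$ has an outcome law on $T$ that is not a block urn law, then $x$ has the same parents and the same outcome laws in $B'$.*

Nothing further is required of the other rows or variables.

Suppose, for example, that a row is stationary, that its outcomes at lag one are dependent, and that its pair law at lag two differs from that at lag one. Its law on three consecutive indices is then not a block urn law. Hence the law of three consecutive cases determines the parents of the variable. If every variable has such a row, that law determines the entire structure.

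The difference is visible in a single long database. We call a stationary sequence *regular* if the $\sigma$-field $\bigcap_g\sigma(C_l:l\le-g)$ is trivial. Regular sequences are mixing. By Kolmogorov's zero–one law, the cases are regular whenever each row is a fixed function of the present and past terms of its own i.i.d. sequence, as in Section 5.3.

**Theorem 8** *Let the cases be generated by $B$ with stationary drifting rows, and suppose that they are regular. Suppose that some row of $x$ has outcomes that are not independent. Then there is a $\gamma>0$ with the following property. For every structure $B'$ in which $x$ has different parents, and every choice of drift for $B'$, stationary or not,*

$$\liminf_{m\to\infty}\frac1m\log\frac{p(C_1,\dots,C_m|B)}{p(C_1,\dots,C_m|B')}\ge\gamma\qquad\text{almost surely.}$$

**Proof:** There are finitely many structures, so we may fix $B'$.

First, we show that the law $b$ of the given row is not a block urn law on $\{1,\dots,L\}$ for some $L$. Suppose otherwise. Because $b$ is not a product law, outcomes at some lag $d$ are dependent. By stationarity, the indices $1,1+d,1+2d,\dots$ share a block in every initial segment. The pair law at lag $hd$ is then the same nonproduct law for all $h\ge1$. But this pair law is the law of $x$ in two cases, given that its parents take the row's value in both. By mixing, it tends to a product law, a contradiction.

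Let $P_L$ be the true law of $L$ consecutive cases. Let $\mathcal Q$ be the set of laws of $L$ cases that have the form of Equation 4 for $B'$, with zero probabilities allowed. The set $\mathcal Q$ is compact, and by Theorem 7 it does not contain $P_L$. Hence there are an open neighborhood $V$ of $P_L$ and a number $0<\rho<1$ such that

$$\sum_z\sqrt{P'(z)\,Q(z)}\le\rho\qquad\text{for all }P'\in V,\ Q\in\mathcal Q. \tag{14}$$

By regularity and reverse martingale convergence, the law of $(C_1,\dots,C_L)$ given $(C_l)_{l\le-g}$ tends in mean to $P_L$ as $g\to\infty$. Put $K=L+g$, and form the windows $W_h=(C_{hK+1},\dots,C_{hK+L})$. By Jensen's inequality, we can fix $g$ so large that the law of $W_0$ given all earlier windows lies in $V$ with positive probability.

By martingale convergence, there is then an $h_0$ for which the event

$$\{P(W_0\in\cdot\,|\,W_{-1},\dots,W_{-h})\in V\ \text{ for all }h\ge h_0\}$$

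has probability $\pi>0$. Let $P_h$ be the true law of $W_h$ given $W_0,\dots,W_{h-1}$. The windows are ergodic. Almost surely, therefore, the indices $h$ with $P_h\in V$ have lower density at least $\pi$.

We finish with a standard affinity argument. Let $Q_h$ be the corresponding conditional law under $B'$. Rows remain independent given complete cases, so $Q_h\in\mathcal Q$. Put

$$\Lambda_H=\prod_{h=0}^{H-1}\frac{Q_h(W_h)}{P_h(W_h)},\qquad A_h=\sum_z\sqrt{P_h(z)\,Q_h(z)}\le1.$$

The sequence $\sqrt{\Lambda_H}/\prod_{h<H}A_h$ is a nonnegative martingale, and hence is almost surely bounded. By Equation 14, $\limsup H^{-1}\log\Lambda_H\le2\pi\log\rho$.

Let $R_m$ be the likelihood ratio of $B'$ to $B$ for all of the first $m$ cases, and let $H=\lfloor m/K\rfloor$. Then $E(R_m/\Lambda_H)=1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $R_m\le m^2\Lambda_H$ for all large $m$. The theorem follows with $\gamma=-2\pi K^{-1}\log\rho$, which does not depend on the drift chosen for $B'$. □

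## 7 Summary

We have examined the assumptions behind the BDe metric with exchangeability removed.

First, we showed that the remaining assumptions characterize the weighted BDe metrics. These metrics permit forgetting, but only on one schedule shared by the whole domain.

Second, we showed that exchangeability returns under either natural account of change. Rows that change only with use give BDe. Rows that drift give BDe on fixed, independent blocks, and give BDe itself when consecutive cases are dependent.

Finally, we showed that a row whose outcomes do not follow a block urn law determines the parents of its variable. A user who accepts independent rows must therefore choose between gradual drift and likelihood equivalence.

## Appendix

In this section, we prove Theorem 7. Fix a positive law $P$ for the cases in $T$. In an expression such as $P(x|S)$, each variable stands for its whole column of values.

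We call the kernel $P(x|S)$ *tabular* if it equals $\prod_jb_j(x_{T_j})$ for some parent set $\Pi\subseteq S$ and some laws $b_j$, where $T_j$ is the set of indices at which $\Pi=j$. This form is preserved when cases are deleted, with each $b_j$ replaced by its marginal.

We call a tabular kernel an *urn kernel* if every $b_j$ is a block urn law. The laws $b_j$ are the values of the kernel at constant columns. Hence being an urn kernel is a property of the kernel as a function, and not of its representation.

We shall use the fact that a positive joint law of two columns is determined by its two conditionals.

**Lemma 9** *Let $E$ be a set of variables containing neither $x$ nor $y$. If $P(y|x,E)$ and $P(x|y,E)$ are tabular, then so are $P(y|E)$ and $P(x|E)$. Furthermore, either $P(y|E)=P(y|x,E)$ and $P(x|E)=P(x|y,E)$, or all four kernels are urn kernels.*

**Proof:** If the columns $x$ and $y$ are independent given $E$, then the two equalities hold. Evaluating them at a constant column $x$ or $y$ shows that the new kernels are tabular.

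Otherwise, the parent sets of the given kernels are $A\cup\{x\}$ and $A'\cup\{y\}$, with $A,A'\subseteq E$. For an instance $e$ of $E$, let $J_e$ be the law of the columns $(x,y)$ given that $E=e$ in every case. This law is reversible, so it is a block urn law by Theorem 4. Thus both given kernels are urn kernels. Also, $J_e$ depends only on the restriction of $e$ to $A\cup A'$.

It suffices to show that

$$P(x,y|E)=\prod_jJ_j(x_{T_j},y_{T_j}), \tag{15}$$

where $j$ ranges over the instances of $A\cup A'$. The marginals of Equation 15 are then urn kernels.

If $A=A'$, the two sides of Equation 15 have the same conditionals, and so are equal. The same is true if every $J_e$ makes the cases independent, because splitting a record then has no effect.

We show that nothing else can occur. Suppose that some $J_e$ makes cases $s$ and $t$ dependent and that, without loss of generality, there is a variable $v\in A\setminus A'$. Delete all other cases. Let $e'$ differ from $e$ only in $v$, and let $J'$ be the law of $(x_s,y_s,x_t,y_t)$ given $E_s=e$ and $E_t=e'$.

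Label two states of $x$, and two states of $y$, by $0$ and $1$. For a positive law $J$, define

$$I(J)=\sum_{x_s,y_s,x_t,y_t\in\{0,1\}}(-1)^{x_s+y_s+x_t+y_t}\log J(x_s,y_s,x_t,y_t).$$

A factor of $J$ that omits one of the four arguments contributes nothing to $I(J)$.

Under $J'$, the two cases use different rows of $y$. Thus $J'$ is a product of functions of $(x_s,x_t)$, of $(x_s,y_s)$, and of $(x_t,y_t)$. Hence $I(J')=0$.

On the other hand, $v\notin A'$, so $J'$ and $J_e$ have the same conditional law of $(x_s,x_t)$ given $(y_s,y_t)$. Hence $I(J')=I(J_e)$. On these two cases, $J_e$ is an urn law with $\omega\ne0$. Equation 1 gives

$$I(J_e)=\sum_{c\in\{0,1\}^2}\log\Big(1+\frac{\omega}{p(c)}\Big)\ne0,$$

a contradiction. □

**Proof of Theorem 7:** Call an ordering of the variables *admissible* if the kernel of each variable given its predecessors is tabular. An ordering consistent with $B$ or $B'$ is admissible, and its kernels are the factors in Equation 4. Call two tabular kernels *similar* if they are equal as functions or are both urn kernels. Similarity is an equivalence relation.

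We show by induction on the number of variables that each variable has similar kernels in any two admissible orderings. The claim is trivial for one variable.

Let $z$ be the last variable in the second ordering. In the first ordering, let $S_0$ be the predecessors of $z$, and let $v_1,\dots,v_h$ be its successors. Put $S_l=S_0\cup\{v_1,\dots,v_l\}$.

The kernel $P(z|S_h)$ is tabular by the second ordering. Each kernel $P(v_l|z,S_{l-1})$ is tabular by the first. We apply Lemma 9 to the pair $(z,v_l)$ with $E=S_{l-1}$, for $l=h,h-1,\dots,1$. At each step, we find that $P(z|S_{l-1})$ and $P(v_l|S_{l-1})$ are tabular, and are similar to $P(z|S_l)$ and $P(v_l|z,S_{l-1})$, respectively.

Thus moving $z$ to the end of the first ordering preserves admissibility and replaces each kernel by a similar one. Both orderings now end in $z$, with the same kernel. We delete $z$ and apply the induction hypothesis.

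The kernel of $x$ in $B$ is not an urn kernel, so it equals the kernel of $x$ in $B'$. It remains to compare the parent sets. Let $b$ be an outcome law of $x$ that is not a block urn law, and let $u$ be an instance of $U\setminus\{x\}$ that selects its row. Because the kernels are equal, $u$ selects a row with law $b$ in both structures.

Suppose that $v$ is a parent of $x$ in exactly one of the structures, and let $u'$ differ from $u$ only in $v$. Given $T'\subseteq T$, evaluate the kernel with $u$ in the cases of $T'$ and $u'$ in the remaining cases. In the structure where $v$ is not a parent, the result is $b$. In the other structure, the result makes $x_{T'}$ independent of $x_{T\setminus T'}$.

Because $T'$ is arbitrary, $b$ is a product law, and hence a block urn law. This contradiction shows that the parent sets are equal. Evaluating the common kernel at constant columns then shows that the outcome laws are equal. □
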